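\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}_n}
\newcommand{\tr}{\mathrm{tr}}

\title{A Short Proof of the Mean Covariance Bound for Continuous-Discrete Kalman Filtering along a Prescribed Auxiliary Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Continuous-Discrete Kalman Filter (CD-KF) when several sensors report at the arrival times of independent Poisson processes with deterministic rates, and the model coefficients are evaluated along a prescribed auxiliary trajectory. Al Ahdab, Leth, and Tan bounded the mean covariance of this filter by the solution of a Riccati-type equation. We give a short proof of their bound by adapting the fixed-gain comparison used for filtering with packet losses. The filter that takes its gains from the Riccati solution has, on every sample path, a covariance at least that of the CD-KF, and its mean covariance equals the Riccati solution. No convexity lemma, Jensen inequality, or comparison theorem for differential equations is needed. We also show that the trajectory must be understood as prescribed, as it is in the original proof: the bound can fail under literal conditioning on an auxiliary state that the measurements perturb. If the perturbed state affects only the noise covariances, our argument bounds the unconditional mean covariance of the coupled system.
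\end{abstract}

\section{Introduction}
State-space models describe a hidden quantity that changes over time and is seen only through noisy measurements. For linear-Gaussian models that run in continuous time and are measured at isolated instants, the posterior is computed by the Continuous-Discrete Kalman Filter (CD-KF) \citep{jazwinski}. Its covariance depends on when each sensor is used, so it is a natural cost for sensor scheduling. It may also depend on an auxiliary state. For instance, a robot measures more accurately when it is close to its target.

\citet{ahdab} make the scheduling problem tractable by letting each sensor report at Poisson times and optimizing the rates. Their main result (Proposition~6.1 there) says that, along a given auxiliary trajectory, the mean covariance is at most the solution $\hat\Sigma$ of a deterministic Riccati-type equation. This is what justifies the use of $\hat\Sigma$ in their optimal control problem.

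We know two proofs of this bound, the original one and that of \citet{choe}. Both take expectations first. Since the Kalman update is nonlinear, they need its matrix concavity and Jensen's inequality to obtain a differential inequality. They then need a comparison principle in the Loewner order to integrate it. In this paper, we make the comparison on each sample path and take expectations afterwards, when the equation to be averaged is affine. Our contributions are the following:
\begin{enumerate}
\item We prove the bound along any prescribed, locally bounded auxiliary trajectory, in any dimension, for any number of sensors, and with time-varying coefficients and rates (Proposition~\ref{prop:main}). The only matrix computation is the completion of a square.
\item We show by example that the bound is false if the conditional expectation in its original statement is read literally, rather than as it is used in the original proof (Remark~\ref{rem:meaning}).
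\item With the same argument, we bound the unconditional mean covariance of the coupled system, provided that the perturbed auxiliary state enters only the noise covariances (Proposition~\ref{prop:coupled}).
\end{enumerate}

\section{Related Works}
\textbf{Proofs of the Covariance Bound:}
\citet{ahdab} show by a Schur complement that the Kalman correction is convex, apply Jensen's inequality, and invoke a comparison theorem. They justify the last step by saying that the Riccati vector field preserves order, which is not true in general (see Appendix~\ref{app:example}). \citet[Lemma~1 and Theorem~1]{choe} keep the convexity lemma and Jensen's inequality, and replace the last step. They use the order reversal of matrix inversion to check a tangent-cone condition and then apply Nagumo's invariance theorem. \citet{wang} also use concavity and Jensen's inequality for a related bound with continuous measurements. Our proof needs none of these tools.

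\textbf{Filtering with Packet Losses:}
In discrete time, \citet{sinopoli} bound the mean covariance by a modified Riccati recursion, whose right-hand side they express as a minimum over gains of affine maps. \citet{gupta} obtain such bounds for random sensor selection. \citet{schenato} uses an estimator with constant gains to bound the performance of the optimal one. The idea of comparing with a filter whose gains ignore the arrivals comes from these works, and the identity behind it is the classical Joseph form \citep{anderson}. What we add is the observation that, with gains read off from $\hat\Sigma(t)$, this idea gives the whole continuous-time bound and removes the differential inequality.

\textbf{Filtering with Poisson Sampling:}
\citet{ty2020} and \citet{tanwani} study the mean error covariance of suboptimal filters with Poisson sampling through matrix differential equations. The single-sensor, time-invariant equation for $\hat\Sigma$ appears in \citet[Eq.~(8)]{ty2024}, where it is presented as the equation for the mean covariance of the optimal filter. For that filter it gives only an upper bound in general (Appendix~\ref{app:example}). Proposition~\ref{prop:main} exhibits a filter for which it is exact.

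\section{Notation}
The cone of positive semi-definite $n\times n$ matrices is $\mathbb{S}^n_{\ge0}$, the Loewner order is $\preceq$, the identity is $\I$, and $\|\cdot\|$ is the operator norm. Processes with jumps are right-continuous, and $X^-$ stands for the left limit $X(t^-)$. Differential equations are understood in integral form. We omit time arguments when they are clear.

\section{Background: The CD-KF and Poisson Arrivals}
Let $dx=Ax\,dt+\sigma\,dW$ and put $Q:=\sigma\sigma^\top$. Sensor $s\in\{1,\dots,S\}$ returns $C_sx$ plus independent Gaussian noise with covariance $R_s\succ0$. All coefficients may depend on time. The covariance of the CD-KF alternates between two steps.

\textbf{Prediction} (between measurements): $\dot\Sigma=F(\Sigma)$, where $F(X):=AX+XA^\top+Q$. With $\Phi$ the transition matrix of $A$, this means
\begin{equation}\label{eq:predict}
\Sigma(t)=\Phi(t,r)\Sigma(r)\Phi(t,r)^\top+\int_r^t\Phi(t,\tau)Q(\tau)\Phi(t,\tau)^\top d\tau .
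\end{equation}

\textbf{Update} (at a measurement of sensor $s$): $\Sigma=U_s(\Sigma^-)$, where
\begin{equation}\label{eq:update}
U_s(X):=X-K_s(X)C_sX,\qquad K_s(X):=XC_s^\top\bigl(C_sXC_s^\top+R_s\bigr)^{-1}.
\end{equation}
Both steps preserve $\mathbb{S}^n_{\ge0}$ (for the update, take $L=K$ in Lemma~\ref{lem:square}).

The measurements are counted by independent Poisson processes $N_1,\dots,N_S$ with deterministic, locally integrable rates $\lambda_s\ge0$. Put $N:=\sum_sN_s$. Almost surely, the arrival times are distinct and finite in number on bounded intervals. Any fixed time is almost surely not an arrival time, and $\E[b^{N(T)}]<\infty$ for all $b,T>0$. We use the compensation formula \citep[Chapter~II]{bremaud}: if $H$ is predictable and $\int_0^t\E\|H\|\lambda_s\,dr<\infty$, then
\begin{equation}\label{eq:comp}
\E\int_0^tH\,dN_s=\int_0^t\E[H]\,\lambda_s\,dr .
\end{equation}

\section{The Problem Setup}
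In the model of \citet{ahdab}, the coefficients $A,\sigma,C_s$, and $R_s\succ0$ are Lipschitz functions of time and of an auxiliary state $\xi=(\xi_u,\xi_p)$. This state starts from a fixed value and obeys
\begin{equation}\label{eq:aux}
\dot\xi_u=f_u(\xi_u,u,t),\qquad d\xi_p=f_p(\xi,u,t)\,dt+\sum_{s=1}^Sg_s(\xi^-,u,t)\,dN_s ,
\end{equation}
where $f_u,f_p,g_s$ are Lipschitz and $u$ is a deterministic input.

Fix a deterministic, measurable, locally bounded trajectory $\xi^*$ and evaluate the coefficients along it, so that $A(t):=A(\xi^*(t),t)$ and likewise for the others. By continuity, they satisfy the following assumption, which is all that we need.

\begin{assumption}\label{asm}
The functions $A$, $C_s$, $Q\succeq0$, $R_s\succ0$, and $R_s^{-1}$ are deterministic, measurable, and locally bounded in time.
\end{assumption}

Given $\Sigma_0\in\mathbb{S}^n_{\ge0}$, the covariance along $\xi^*$ and its proposed bound are defined by
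\begin{align}
d\Sigma&=F(\Sigma)\,dt+\sum_{s=1}^S\bigl(U_s(\Sigma^-)-\Sigma^-\bigr)\,dN_s, &\Sigma(0)&=\Sigma_0,\label{eq:Sigma}\\
\frac{d\hat\Sigma}{dt}&=F(\hat\Sigma)+\sum_{s=1}^S\lambda_s\bigl(U_s(\hat\Sigma)-\hat\Sigma\bigr), &\hat\Sigma(0)&=\Sigma_0.\label{eq:hat}
\end{align}
These are equations (8), with $\xi^*$ inserted, and (10) of \citet{ahdab}. Their statement presupposes that \eqref{eq:hat} has a unique global solution. For completeness, Appendix~\ref{app:exist} verifies this and shows that the solution stays in $\mathbb{S}^n_{\ge0}$. The quantity to be bounded is
\[
\bar\Sigma(t;\xi^*):=\E[\Sigma(t)],\qquad\text{with $\Sigma$ given by \eqref{eq:Sigma}.}
\]

\begin{remark}\label{rem:meaning}
\citet{ahdab} write $\bar\Sigma(t;\xi^*)$ as $\E[\Sigma(t)\mid\xi(t)=\xi^*(t)]$. Their proof (Appendix~B there) computes it by inserting $\xi^*$ in the coefficients while keeping the rates $\lambda_s$, which is the definition above. Their Remark~6.3 requires the same reading, and \citet{choe} also work with deterministic coefficients. The definition agrees with literal conditioning when $\xi$ is unperturbed and $\xi^*=\xi_u$. In general, however, conditioning on $\xi_p$ changes the law of the arrivals, and the literal statement is false. Appendix~\ref{app:example} gives a scalar counterexample in which $\xi^*$ is the mean auxiliary trajectory.
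\end{remark}

\section{The Filter with Precomputed Gains}
Define the deterministic gains $L_s(t):=K_s(\hat\Sigma(t))$ and the affine maps
\begin{equation}\label{eq:J}
J_s(X):=(\I-L_sC_s)X(\I-L_sC_s)^\top+L_sR_sL_s^\top .
\end{equation}
Let $P$ be driven by the same arrivals as $\Sigma$, with $J_s$ in place of $U_s$:
\begin{equation}\label{eq:P}
dP=F(P)\,dt+\sum_{s=1}^S\bigl(J_s(P^-)-P^-\bigr)\,dN_s,\qquad P(0)=\Sigma_0 .
\end{equation}
Given the arrival times, $P$ is the error covariance of the filter that applies the gain $L_s$ whenever sensor $s$ reports. The proofs use only the definition \eqref{eq:P}.

\begin{proposition}[Bound along a Prescribed Trajectory]\label{prop:main}
Under Assumption~\ref{asm}, for all $t\ge0$ we have
\[
\Sigma(t)\preceq P(t)\ \text{ almost surely}\qquad\text{and}\qquad\E[P(t)]=\hat\Sigma(t).
\]
Consequently, $\bar\Sigma(t;\xi^*)\preceq\hat\Sigma(t)$ for all $t\ge0$.
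\end{proposition}

For fixed gains, the coefficients of \eqref{eq:P} are jointly affine in $P$, $Q$, and $R_s$. The noise covariances may therefore be random, which gives a bound for the coupled system with no trajectory prescribed.

\begin{proposition}[Bound for the Coupled System]\label{prop:coupled}
In the Lipschitz model \eqref{eq:aux}, let $u$ be measurable and locally bounded, and suppose that $A$ and $C_1,\dots,C_S$ do not depend on $\xi_p$. Let $\tilde\Sigma$ solve \eqref{eq:Sigma} with $A,C_s$ evaluated along $\xi_u$ and with the random noise covariances
\[
\tilde Q(t):=(\sigma\sigma^\top)(\xi(t^-),t),\qquad\tilde R_s(t):=R_s(\xi(t^-),t).
\]
Let $\hat\Sigma$ solve \eqref{eq:hat} with the same $A,C_s$ and with $Q(t):=\E[\tilde Q(t)]$ and $R_s(t):=\E[\tilde R_s(t)]$. Then $\E[\tilde\Sigma(t)]\preceq\hat\Sigma(t)$ for all $t\ge0$.
\end{proposition}

Proposition~\ref{prop:main} is proved in Appendices~\ref{app:square} and~\ref{app:main}, and Proposition~\ref{prop:coupled} in Appendix~\ref{app:coupled}.

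\begin{remark}
In Proposition~\ref{prop:coupled}, suppose also that $\sigma\sigma^\top$ and $R_s$ are affine in $\xi_p$ on a convex set containing all values of $\xi_p$. An example is sensor noise that grows linearly with accumulated damage. Then $\hat\Sigma$ is the solution of \eqref{eq:hat} along $\xi^*=\E[\xi]$. In this case, planning along the mean auxiliary state bounds the mean covariance of the actual system.
\end{remark}

\section{Conclusion}
Along a prescribed auxiliary trajectory, the Riccati solution of \citet{ahdab} is the exact mean covariance of a filter with precomputed gains. It bounds the mean covariance of the CD-KF because the CD-KF does at least as well on every realization of the arrivals. The proof uses a completed square, the compensation formula, and uniqueness for linear differential equations. It extends to auxiliary states that randomly perturb the noise covariances. We make no claim about the unconditional mean when they also perturb $A$ or $C_s$.

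\appendix

\section{Completing the Square in the Kalman Update}\label{app:square}
The following classical identity compares an arbitrary gain with the Kalman gain.

\begin{lemma}\label{lem:square}
Let $X$ and $R$ be symmetric, let $V:=CXC^\top+R$ be invertible, and put $K:=XC^\top V^{-1}$. For every matrix $L$ of the same size as $K$,
\[
(\I-LC)X(\I-LC)^\top+LRL^\top=X-KCX+(L-K)V(L-K)^\top .
\]
\end{lemma}
\begin{proof}
Since $KV=XC^\top$ and $VK^\top=CX$, both sides expand to $X-LCX-XC^\top L^\top+LVL^\top$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
We work on an interval $[0,T]$, on which the coefficients and the gains $L_s=K_s(\hat\Sigma)$ are bounded. Lemma~\ref{lem:square} with $L=L_s$ gives
\begin{equation}\label{eq:touch}
U_s(X)\preceq J_s(X)\ \text{ for all }X\succeq0,\qquad\text{and}\qquad U_s(\hat\Sigma)=J_s(\hat\Sigma).
\end{equation}

\textbf{Comparison on each path.} The processes $\Sigma$ and $P$ start from the same matrix. Between arrivals both follow \eqref{eq:predict}, which preserves $\Sigma\preceq P$. If $\Sigma^-\preceq P^-$ at an arrival of sensor $s$, then \eqref{eq:touch} and \eqref{eq:J} give
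\[
\Sigma=U_s(\Sigma^-)\preceq J_s(\Sigma^-)\preceq J_s(P^-)=P .
\]
There are finitely many arrivals, so $\Sigma\preceq P$ on $[0,T]$.

\textbf{The mean of $P$.} There are constants $a\ge0$ and $b\ge1$ such that $1+\|P\|$ grows at exponential rate at most $a$ between arrivals and by a factor at most $b$ at each arrival. Hence $\sup_{[0,T]}\|P\|\le(1+\|\Sigma_0\|)e^{aT}b^{N(T)}$, which is integrable. We may therefore take expectations in \eqref{eq:P} using \eqref{eq:comp}. Since $F$ and $J_s$ are affine and deterministic, $M(t):=\E[P(t)]=\E[P(t^-)]$ satisfies
\begin{equation}\label{eq:linear}
\frac{dM}{dt}=F(M)+\sum_{s=1}^S\lambda_s\bigl(J_s(M)-M\bigr),\qquad M(0)=\Sigma_0 .
\end{equation}
This is an inhomogeneous linear equation with integrable coefficients, so it has only one solution. By \eqref{eq:hat} and the equality in \eqref{eq:touch}, $\hat\Sigma$ is a solution. Thus $\E[\Sigma(t)]\preceq\E[P(t)]=\hat\Sigma(t)$. \qed

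\section{Global Existence of the Riccati Solution}\label{app:exist}
Fix $T$ and choose $\varepsilon>0$ such that $\varepsilon C_sC_s^\top\preceq R_s/2$ on $[0,T]$ for every $s$. Let $\mathcal O$ be the open set of symmetric matrices $X\succ-\varepsilon\I$. On $\mathcal O$ we have $C_sXC_s^\top+R_s\succeq R_s/2$. The right-hand side of \eqref{eq:hat} is therefore locally bounded and locally Lipschitz in $X\in\mathcal O$, with constants that are integrable in time. Hence \eqref{eq:hat} has a unique maximal solution in $\mathcal O$.

On each compact interval of existence the gains $L_s$ are bounded. Appendix~\ref{app:main} does not use positivity of $\hat\Sigma$, so it applies there and gives $\hat\Sigma\succeq\E[\Sigma]\succeq0$. Since $U_s(\hat\Sigma)\preceq\hat\Sigma$, we also have
\[
\frac{d}{dt}\tr(\hat\Sigma)\le2\|A\|\,\tr(\hat\Sigma)+\tr(Q).
\]
The solution thus stays in a bounded subset of $\mathbb{S}^n_{\ge0}$, whose closure is compact in $\mathcal O$. It therefore extends to all of $[0,T]$.

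\section{Proof of Proposition~\ref{prop:coupled}}\label{app:coupled}
Fix $T$, and let $c\ge1$ denote a constant that may increase from one use to the next. By the Lipschitz assumptions, $1+\|\xi\|$ grows at a bounded exponential rate between arrivals and by a bounded factor at each arrival. Hence $\|\xi\|$, $\|\tilde Q\|$, and $\|\tilde R_s\|$ are at most $c^{1+N(T)}$ on $[0,T]$, and the means $Q$ and $R_s$ are bounded. On the event $N(T)=0$, which has positive probability, $\tilde R_s$ is a fixed continuous positive definite function. So $R_s^{-1}$ is bounded as well, and Assumption~\ref{asm} holds. In particular, $\hat\Sigma$ exists and its gains $L_s$ are deterministic and bounded.

Keep these gains, and define $\tilde P$ by \eqref{eq:P} with $\tilde Q$ in place of $Q$ and $L_s\tilde R_sL_s^\top$ in place of $L_sR_sL_s^\top$. Lemma~\ref{lem:square} holds for every $L$, so the comparison on each path in Appendix~\ref{app:main} gives $\tilde\Sigma\preceq\tilde P$.

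The matrix $\tilde P(t)$ is the sum of the contributions of $\Sigma_0$, of $\tilde Q(r)\,dr$ for $r\le t$, and of at most $N(T)$ terms $L_s\tilde R_sL_s^\top$. Each is carried to time $t$ by a linear map of norm at most $c^{1+N(T)}$. Hence $\|\tilde P\|\le c^{1+N(T)}$, which is integrable. Since $\tilde R_s$ is predictable, \eqref{eq:comp} applies, and taking expectations replaces $\tilde Q$ and $\tilde R_s$ by their means. Thus $\E[\tilde P]$ solves \eqref{eq:linear} and equals $\hat\Sigma$. \qed

\section{A Scalar Example}\label{app:example}
Take $n=1$, $S=2$, $A=\sigma=0$, and $C_s=R_s=\lambda_s=\Sigma_0=1$. Then
\[
\Sigma(t)=\frac1{1+N(t)},\qquad\frac{d\hat\Sigma}{dt}=-\frac{2\hat\Sigma^2}{1+\hat\Sigma}.
\]
The Riccati vector field is strictly decreasing on $(0,\infty)$, so it does not preserve order. As $t\downarrow0$,
\[
\E[\Sigma(t)]=\frac{1-e^{-2t}}{2t}=1-t+\tfrac23t^2+O(t^3),\qquad\hat\Sigma(t)=1-t+\tfrac34t^2+O(t^3).
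\]
The inequality $\bar\Sigma\preceq\hat\Sigma$ is therefore strict for small $t>0$.

Now add the auxiliary state $\xi=\xi_p=N_1-N_2$, which corresponds to $f_p=0$, $g_1=1$, and $g_2=-1$. Its mean trajectory is $\xi^*=0$. On the event $N(t)=0$ we have $\xi(t)=0$ and $\Sigma(t)=1$, so
\[
\E[\Sigma(t)\mid\xi(t)=0]\ \ge\ \frac{\mathbb{P}(N(t)=0)}{\mathbb{P}(N_1(t)=N_2(t))}=\Biggl(\sum_{k\ge0}\frac{t^{2k}}{(k!)^2}\Biggr)^{-1}\ge\ e^{-t^2}.
\]
This exceeds $\hat\Sigma(t)$ for small $t>0$. Conditioning on $\xi=0$ throughout $[0,t]$ forces $N(t)=0$ and gives the value $1$, which exceeds $\hat\Sigma(t)$ for every $t>0$. The bound thus fails under literal conditioning, whether on the current value of $\xi$ or on its whole path.

\end{document}
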